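# A Short Convergence Proof for a Corrected Simulation-Based Algorithm for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

The main theorem of Bhatnagar and Abdulla (2008) asserts that their actor-critic algorithm for compact action sets converges to a neighborhood of the critical policies. We show that the theorem is false as printed. We then change one symbol in the policy update and prove the asserted conclusion by backward induction on the stage, without differential equations or a two-timescale argument. With Gaussian perturbations, the original hypotheses suffice. With the original Hadamard perturbations, we need a mild step-size condition and, for vector actions, more smoothness.

**Keywords:** Finite-horizon Markov decision processes, actor-critic algorithms, simultaneous perturbation, backward induction, counterexample

## 1. Introduction

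Actor-critic algorithms solve a Markov decision process (MDP) from simulated transitions. A critic estimates costs-to-go while an actor adjusts the policy, usually on a slower timescale [2]. Bhatnagar and Abdulla [1] gave such an algorithm, called ACA, for finite horizons and compact action sets. It uses a one-measurement gradient estimate [3] with Hadamard perturbations [4]. Their Theorem 1 states that, for every $\epsilon>0$ and every sufficiently small perturbation size $\delta$, ACA converges almost surely to the $\epsilon$-neighborhood $K^\epsilon$ of the set $K$ of critical policies.

The argument in [1] compares interpolated iterates with ordinary differential equations (ODEs) on two timescales. It uses Gronwall's inequality, a theorem of Hirsch [5], results of [4] and a Liapunov function for a projected ODE. We know of no other proof. A later finite-horizon actor-critic algorithm is analyzed with similar tools [6].

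The printed statement cannot be proved: it fails for an MDP with one state, one stage and a linear cost (Section 4.1). What we prove is its conclusion for a corrected algorithm, in which the actor reads a current sample of the cost-to-go instead of the running average of those samples. One proof covers two choices of perturbation.

- With Gaussian perturbations, the full conclusion holds under the hypotheses of [1]. The condition separating the timescales is not even needed.
- With the Hadamard perturbations of [1], it holds if the actor's step-sizes have bounded variation and the model is $C^N$, where $N$ is the dimension of an action. For scalar actions and decreasing step-sizes this adds nothing to [1].

The simplification is that the critic never has to be shown to track a moving policy. Once stage $r+1$ has settled, each actor at stage $r$ descends an almost fixed function. Its value therefore settles, and so does the critic that averages it. Beyond calculus, we quote only the convergence of $L^2$-bounded martingales and Morse's theorem on critical values.

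Several ingredients are known. Multiplying a perturbation by a current sample is standard [3, 6], and the Gaussian estimate is the smoothed functional estimate of [7]. Policy gradient methods that train the stages backwards, one at a time, are studied in [8]; here all stages are updated together. Lemma 4 uses the classical idea that non-critical levels cannot be crossed upwards [9, 10]. Gradient methods with persistent errors are treated in [11–13]. The result closest to Lemma 4 is Theorem 2.1(ii) of Tadić and Doucet [12], a quantitative statement for unconstrained problems. We prove the version for boxes directly.

Section 2 describes the model and the algorithms, and Section 3 contains the proof. Section 4 gives the counterexamples and Section 5 concludes.

## 2. Framework and Algorithms

The state space $S$ is finite and the stages are $r=0,\dots,T-1$. The actions in state $i$ form a box $U(i)=\prod_{j=1}^N[\alpha_j,\beta_j]$ with $\alpha_j<\beta_j$, and $\Gamma$ is the projection onto it. We suppress the dependence of $\alpha_j,\beta_j,\Gamma$ on $i$. The transition probabilities are $p_r(i,a,i')$, the single-stage costs are $g_r(i,a,i')$, and the terminal cost is $g_T\in\mathbb R^S$. We write $|\cdot|$ for the maximum norm.

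**Assumption (A)** Each $p_r(i,\cdot,i')$ and $g_r(i,\cdot,i')$ is continuously differentiable.

For $W\in\mathbb R^S$ put
$$F_r(i,a,W)=\sum_{i'\in S}p_r(i,a,i')\big(g_r(i,a,i')+W(i')\big).\tag{1}$$
Gradients are always taken in $a$. For some constant $C$,
$$\begin{aligned}|F_r(i,a,W)-F_r(i,a,W')|&\le|W-W'|,\\ |\nabla F_r(i,a,W)-\nabla F_r(i,a,W')|&\le C|W-W'|.\end{aligned}\tag{2}$$
The costs-to-go of a policy $\pi=(\mu_r(i))_{r,i}$ are given by $J_T(\pi)=g_T$ and $J_r^i(\pi)=F_r(i,\mu_r(i),J_{r+1}(\pi))$.

A point $a$ of a box is *critical* for a function $f$ if, for every $j$,
$$\partial_jf(a)>0\Rightarrow a_j=\alpha_j,\qquad \partial_jf(a)<0\Rightarrow a_j=\beta_j.$$
Let $K$ be the set of policies $\pi$ such that every $\mu_r(i)$ is critical for $F_r(i,\cdot,J_{r+1}(\pi))$. This is the set of fixed points of the projected ODE (19) of [1]. Let $K^\epsilon$ be its open $\epsilon$-neighborhood.

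The step-sizes are positive and satisfy
$$\sum_n b(n)=\sum_n c(n)=\infty,\qquad \sum_n\big(b(n)^2+c(n)^2\big)<\infty.\tag{3}$$
In [1] it is also assumed that $c(n)=o(b(n))$.

### 2.1 Perturbations

We consider two sequences $\Delta_n\in\mathbb R^N$. As in [1], all states and stages share the same $\Delta_n$.

*Hadamard perturbations.* Take $N$ columns, excluding the first, of a normalized Hadamard matrix of order $P=2^{\lceil\log_2(N+1)\rceil}$. Let $h^0,\dots,h^{P-1}\in\{\pm1\}^N$ be the resulting rows and set $\Delta_n=h^{n\bmod P}$. Orthogonality of the columns gives
$$\frac1P\sum_t h^t=0,\qquad \frac1P\sum_t h^t(h^t)^\top=I.\tag{4}$$

*Gaussian perturbations.* Each $\Delta_n$ is a standard normal vector independent of the past.

### 2.2 The Algorithm ACA and Its Correction

- *Step 0.* Fix $\delta>0$, integers $L,M\ge1$ and a policy $\pi_0$. Set $n=0$, $V_{0,r}=0$ for $r<T$, and $V_{k,T}=g_T$ for all $k$.

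- *Step 1 (critic).* Put $\bar\mu_{n,r}(i)=\Gamma(\mu_{n,r}(i)+\delta\Delta_n)$. For $k=nL,\dots,nL+L-1$ and all $r,i$, draw a fresh state $\eta$ from $p_r(i,\bar\mu_{n,r}(i),\cdot)$ and set
$$\begin{aligned}Y_{k,r}(i)&=g_r(i,\bar\mu_{n,r}(i),\eta)+V_{k,r+1}(\eta),\\ V_{k+1,r}(i)&=(1-b(n))V_{k,r}(i)+b(n)Y_{k,r}(i).\end{aligned}\tag{5}$$

- *Step 2 (actor).* For all $r,i$, **ACA** sets
$$\mu_{n+1,r}(i)=\Gamma\Big(\mu_{n,r}(i)-c(n)\frac{V_{nL,r}(i)}{\delta}\Delta_n\Big).\tag{6}$$
The corrected algorithm, **C-ACA**, instead sets
$$\mu_{n+1,r}(i)=\Gamma\Big(\mu_{n,r}(i)-c(n)\frac{Y_{nL,r}(i)}{\delta}\Delta_n\Big).\tag{7}$$

- *Step 3.* Increase $n$ by one. If $n=M$, output $\pi_M$. Otherwise return to Step 1.

ACA uses Hadamard perturbations. In [1], (6) is written with the componentwise inverse of $\Delta_n$, which equals $\Delta_n$.

The motivation for the change is that $V_{nL,r}(i)$ averages over more and more past perturbations, so it hardly depends on the current one. The sample $Y_{nL,r}(i)$ does depend on it, and requires no additional simulation.

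## 3. Convergence Analysis

In this section we assume (A) and (3), and the algorithm is C-ACA.

### 3.1 Removing the Noise

**Lemma 1** *There is a deterministic $B$, independent of $\delta$, that bounds all $|V_{k,r}|$ and $|Y_{k,r}|$.*

**Proof:** Let $\bar g$ bound the single-stage costs, and let $b(n)\le1$ for $n\ge n_0$. The finitely many critic iterates with $k\le n_0L$, including $g_T$, have a deterministic bound $B_0$ independent of $\delta$. Afterwards (5) is a convex combination, so it preserves the inequalities $|V_{k,r}|\le B_0+(T-r)\bar g$. The bound on $Y$ follows. □

Write $v_{n,r}=V_{nL,r}$. Let $E_n$ denote expectation given updates $0,\dots,n-1$, before $\Delta_n$ is drawn. For a fixed pair $(r,i)$, abbreviate
$$x_n=\mu_{n,r}(i),\qquad \bar F_n=F_r\big(i,\Gamma(x_n+\delta\Delta_n),v_{n,r+1}\big).$$

**Lemma 2** *For every $r,i$,*
$$\begin{aligned}v_{n+1,r}(i)&=(1-Lb(n))\,v_{n,r}(i)+Lb(n)\,E_n[\bar F_n]+z_n',\\ x_{n+1}&=\Gamma\big(x_n-c(n)\,E_n[\bar F_n\Delta_n]/\delta+z_n\big),\end{aligned}$$
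*where $\sum z_n$ and $\sum z'_n$ converge with probability one.*

**Proof:** During update $n$ the critic moves by $O(b(n))$. Replacing $V_k$ by $v_n$ throughout the $L$ increments $b(n)(Y_{k,r}(i)-V_{k,r}(i))$ therefore causes a summable error $O(b(n)^2)$. After this replacement, each sample has mean $\bar F_n$ given the past and $\Delta_n$. The same is true of $Y_{nL,r}(i)$ itself. What remains in the two recursions are martingale differences with second moments $O(b(n)^2)$ and $O(c(n)^2/\delta^2)$. By (3), their partial sums are bounded in $L^2$ and so converge almost surely. □

### 3.2 A Single Stage

Sections 3.2 and 3.3 are deterministic.

**Lemma 3** *If $w_{n+1}=(1-Lb(n))w_n+Lb(n)u_n+z_n$ and $\sum z_n$ converges, then $\limsup|w_n|\le\limsup|u_n|$.*

**Proof:** Put $s_n=\sum_{m\ge n}z_m$ and $y_n=w_n+s_n$. Then $s_n\to0$ and $y_{n+1}=(1-Lb(n))y_n+Lb(n)(u_n+s_n)$. For $R>\limsup|u_n|$ and large $n$, this gives $|y_{n+1}|-R\le(1-Lb(n))(|y_n|-R)$. Since $\sum b(n)=\infty$, we get $\limsup|y_n|\le R$. □

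Let $f$ be a $C^N$ function on a box $U\subset\mathbb R^N$. Morse's theorem [14] says that the critical values of a real $C^m$ function on an open subset of $\mathbb R^m$ have Lebesgue measure zero. Applied to the relative interior of each face of $U$, including $U$ itself, it shows that the critical values of $f$ in our sense have measure zero.

Let $d_j(x)$ be $\beta_j-x_j$ if $\partial_jf(x)\le0$, and $x_j-\alpha_j$ otherwise. The function
$$q(x)=\big\langle\nabla f(x),\,x-\Gamma(x-\nabla f(x))\big\rangle=\sum_j|\partial_jf(x)|\min\{|\partial_jf(x)|,d_j(x)\}$$
is continuous and nonnegative, and vanishes exactly at the critical points.

Call a sequence in $U$ a *$\kappa$-descent* for $f$ if
$$x_{n+1}=\Gamma\big(x_n-c(n)[D_n\nabla f(x_n)+e_n]+z_n\big),$$
where the $D_n$ are diagonal matrices with diagonal entries in $[\frac12,1]$, $\limsup|e_n|\le\kappa$, and $\sum z_n$ converges.

**Lemma 4** *For every $\epsilon>0$ there is $\kappa>0$ such that every $\kappa$-descent for $f$ satisfies*
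$$\limsup f(x_n)-\liminf f(x_n)\le\epsilon,\qquad \limsup q(x_n)\le\epsilon.$$

**Proof:** Let $0<\kappa<\tau<1$. Take any $n$ so large that, from $n$ on, $c(m)\le\tau$, $|e_m|\le\tau$, and all sums of consecutive $z_m$ have norm at most $\tau^2$. Let $n'$ be the first index with $\sum_{m=n}^{n'-1}c(m)\ge\tau$. This sum is at most $2\tau$. We claim that
$$\max_{n\le m\le n'}|x_m-x_n|=O(\tau),\tag{8}$$
$$f(x_{n'})\le f(x_n)-\tfrac\tau2\,q(x_n)+o(\tau).\tag{9}$$
Here $O$ and $o$ refer to $\tau\to0$, with bounds that depend only on $f$ and $U$.

Write the recursion as $x_{m+1}=\Gamma(x_m+y_m)$ and fix a coordinate $j$. The projection of a number $u$ onto $[\alpha_j,\beta_j]$ is at least $\min\{u,\beta_j\}$. Induction on $m>n$, as in Lindley's formula for queues [15], gives
$$x_{m,j}\ge\min\Big\{x_{n,j}+\sum_{t=n}^{m-1}y_{t,j},\ \ \beta_j+\min_{n<s\le m}\sum_{t=s}^{m-1}y_{t,j}\Big\}.\tag{10}$$
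For $m\le n'$ all these sums are $O(\tau)$. Thus (10) and its mirror image at $\alpha_j$ prove (8). In particular, $\nabla f(x_t)=\nabla f(x_n)+o(1)$ for $n\le t\le n'$.

Suppose that $\gamma=-\partial_jf(x_n)\ge0$; the other case is symmetric. Then
$$\sum_{t=s}^{n'-1}y_{t,j}\ge\frac\gamma2\sum_{t=s}^{n'-1}c(t)-o(\tau)\qquad(n\le s\le n').$$
By (10),
$$x_{n',j}-x_{n,j}\ge\min\{\tfrac\tau2\gamma,\,d_j(x_n)\}-o(\tau)\ge\tfrac\tau2\min\{\gamma,d_j(x_n)\}-o(\tau).$$
Multiply by $-\gamma$ and sum over $j$. Taylor's formula and (8) then give (9).

Now let $w$ be a number that is not a critical value. By compactness, there is $\lambda>0$ such that $q\ge\lambda$ wherever $|f-w|\le\lambda$. For small $\tau$,
$$f(x_n)\le w\ \Longrightarrow\ f(x_{n'})\le w.$$
This follows from (9) if $f(x_n)\ge w-\lambda$, and from (8) otherwise. Iterating along $n,n',n'',\dots$ and using (8) in between, we obtain
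$$\liminf f(x_n)<w\ \Longrightarrow\ \limsup f(x_n)\le w+O(\tau).$$
Non-critical values are dense, so we can choose finitely many of them such that every interval $(u,u+\epsilon/2)$ with $u\in f(U)$ contains one. A single small $\tau$ serves for all of them. Taking $u=\liminf f(x_n)$ proves the first assertion.

For the second, fix $\tau$ so that the error in (9) is at most $\epsilon\tau/4$. By the first assertion, choose $\kappa<\tau$ so that $\limsup f(x_n)-\liminf f(x_n)\le\epsilon\tau/4$. Then (9) gives $\limsup q(x_n)\le\epsilon$. □

### 3.3 Backward Induction

Call a bounded sequence $(\pi_n,v_n)$ with $v_{n,T}=g_T$ a *$\kappa$-run* of the MDP if, for every $r,i$ and with $x_n=\mu_{n,r}(i)$,
$$v_{n+1,r}(i)=(1-Lb(n))v_{n,r}(i)+Lb(n)\big[F_r(i,x_n,v_{n,r+1})+e_n'\big]+z_n',\tag{11}$$
$$x_{n+1}=\Gamma\big(x_n-c(n)\big[D_n\nabla F_r(i,x_n,v_{n,r+1})+e_n\big]+z_n\big).\tag{12}$$
Here $D_n$ is as above, $|e_n|,|e_n'|\le\kappa$, and $\sum z_n$ and $\sum z_n'$ converge. These terms may depend on $(r,i)$.

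**Lemma 5** *Suppose that the $p_r$ and $g_r$ are $C^N$ in the action. For every $\epsilon>0$ there is $\kappa>0$ such that every $\kappa$-run has $\pi_n\in K^\epsilon$ for all large $n$.*

**Proof:** Otherwise, for each $l\ge1$ there is a $(1/l)$-run $(\pi^l_n,v^l_n)$ whose policies have a limit point $\pi^l\notin K^\epsilon$. Passing to a subsequence, let $\pi^l\to\pi^*\notin K^\epsilon$. Put
$$\rho_r^l=\limsup_n|v^l_{n,r}-J_r(\pi^*)|.$$
We have $\rho^l_T=0$. Assuming that $\rho^l_{r+1}\to0$ as $l\to\infty$, we show that the stage-$r$ actions of $\pi^*$ are critical and that $\rho_r^l\to0$.

Fix $i$, and let $f=F_r(i,\cdot,J_{r+1}(\pi^*))$ and $x^l_n=\mu^l_{n,r}(i)$. By (2) and (12), $(x_n^l)_n$ is a $\kappa_l$-descent for $f$, with $\kappa_l=1/l+C\rho^l_{r+1}\to0$. It has the limit point $\mu_r^l(i)$, which tends to $\mu_r^*(i)$. The two assertions of Lemma 4 therefore give
$$\lim_l\limsup_n|f(x^l_n)-f(\mu_r^*(i))|=0,\qquad q(\mu_r^*(i))=0.$$
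Thus $\mu_r^*(i)$ is critical for $f$. Subtracting $J_r^i(\pi^*)=f(\mu^*_r(i))$ from (11), and using Lemma 3 and (2), we get
$$\limsup_n|v^l_{n,r}(i)-J^i_r(\pi^*)|\le\limsup_n|f(x_n^l)-f(\mu_r^*(i))|+\rho^l_{r+1}+1/l\longrightarrow0.$$
This completes the induction. Hence $\pi^*\in K$, a contradiction. □

### 3.4 The Main Theorem

**Theorem 1** *Assume (A) and (3). Run C-ACA with either*

- *(G) Gaussian perturbations, or*
- *(H) Hadamard perturbations, assuming in this case also that $\sum_n|c(n+1)-c(n)|<\infty$ and that the $p_r$ and $g_r$ are $C^N$ in the action.*

*Then for every $\epsilon>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, with probability one $\pi_M\in K^\epsilon$ for all large $M$.*

**Proof:** Let $2\delta$ be at most the shortest side of any action box.

*Case (H).* Fix $r,i$ and put
$$\phi_n^t=F_r\big(i,\Gamma(x_n+\delta h^t),v_{n,r+1}\big)\,h^t/\delta.$$
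The term $E_n[\bar F_n\Delta_n]/\delta$ of Lemma 2 equals $\phi_n^{\,n\bmod P}$. For fixed $\delta$, Lemma 1 shows that $\phi^t_n$ is bounded and that $\phi^t_{n+1}-\phi^t_n=O(b(n)+c(n))$. Since $\sum c(n)(b(n)+c(n))<\infty$, the sequence $c(n)\phi_n^t$ has bounded variation and tends to zero. By summation by parts,
$$\sum_n\Big(\mathbf 1\{n\bmod P=t\}-\frac1P\Big)c(n)\phi_n^t$$
converges for each $t$, because the first factor has bounded partial sums. Absorbing these terms into $z_n$, we may replace $\phi_n^{\,n\bmod P}$ by $\frac1P\sum_t\phi_n^t$.

Every function on $\{\pm1\}$ is affine. Hence, for all $h\in\{\pm1\}^N$,
$$\Gamma(x_n+\delta h)=x_n+\delta(u_n+D_nh),$$
where $u_n$ and the diagonal matrix $D_n$ do not depend on $h$. The $j$th diagonal entry of $D_n$ is the fraction of $[x_{n,j}-\delta,x_{n,j}+\delta]$ that lies in $[\alpha_j,\beta_j]$, so it belongs to $[\frac12,1]$. Taylor's formula and (4) give
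$$\frac1P\sum_t\phi^t_n=D_n\nabla F_r(i,x_n,v_{n,r+1})+o(1),\qquad \bar F_n=F_r(i,x_n,v_{n,r+1})+o(1)$$
as $\delta\to0$. By (A) and Lemma 1, the errors are uniform over $n$ and over sample paths. So the iterates are almost surely a $\kappa(\delta)$-run, with a deterministic $\kappa(\delta)\to0$. Lemma 5 finishes this case.

*Case (G).* For a standard normal vector $\xi$, put
$$F^\delta_r(i,a,W)=E\,F_r\big(i,\Gamma(a+\delta\xi),W\big).$$
This is the operator (1) of a smoothed MDP, with transition probabilities $E\,p_r(i,\Gamma(a+\delta\xi),i')$, single-stage costs $F_r^\delta(i,a,0)$ and terminal cost $g_T$. Its probabilities and costs are Gaussian convolutions of bounded functions, hence $C^\infty$ in $a$. Differentiating the Gaussian density gives
$$\nabla F^\delta_r(i,a,W)=E\big[F_r(i,\Gamma(a+\delta\xi),W)\,\xi\big]/\delta.$$
Lemma 2 thus says that the iterates are almost surely a $0$-run of the smoothed MDP, with $D_n=I$. By Lemma 5, they eventually stay within $\epsilon/2$ of its set $K_\delta$ of critical policies.

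It remains to show that $K_\delta\subset K^{\epsilon/2}$ for small $\delta$. Differentiating the Lipschitz integrand instead of the density gives
$$\begin{aligned}\partial_jF_r^\delta(i,a,W)&=E\big[\partial_jF_r(i,\Gamma(a+\delta\xi),W)\,\mathbf 1\{\alpha_j<a_j+\delta\xi_j<\beta_j\}\big]\\&=\theta\,\partial_jF_r(i,a,W)+o(1),\end{aligned}$$
where $\theta=\Pr(\alpha_j<a_j+\delta\xi_j<\beta_j)\ge\Pr(0<\xi_j<1)>\frac13$. Also $F_r^\delta=F_r+o(1)$. Both estimates are uniform in $a$ and bounded $W$. In particular, the smoothed costs-to-go converge uniformly to the $J_r$.

Suppose now that $\delta_l\to0$, $\pi^l\in K_{\delta_l}$ and $\pi^l\to\pi^*$. If $\partial_jF_r(i,\mu_r^*(i),J_{r+1}(\pi^*))>0$, then the corresponding smoothed derivative at $\pi^l$ is positive for large $l$. The $j$th coordinate of $\mu^l_r(i)$ then equals $\alpha_j$, and so does that of $\mu^*_r(i)$. Negative derivatives are handled symmetrically. Hence $\pi^*\in K$, and compactness gives the required inclusion. □

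## 4. Counterexamples

All examples have one state, action set $[0,1]$, zero terminal cost and Hadamard perturbations, so that $\Delta_n=(-1)^n$. They involve no randomness. The stage-0 action obeys
$$x_{n+1}=\Gamma\big(x_n-(-1)^ns_n\big),\qquad s_n=c(n)w_n/\delta,\tag{13}$$
where $w_n$ is the cost estimate read by the actor.

### 4.1 The Published Statement

**Proposition 1** *Let $L\ge1$ be arbitrary, and take*
$$T=1,\qquad g_0(a)=1+\frac a{2L},\qquad b(n)=\frac1{n+1},\qquad c(n)=\frac1{(n+1)\log(n+3)}.$$
*All hypotheses of [1] hold and $K=\{0\}$. Yet for every sufficiently small $\delta$ and every initial action, all limit points of ACA lie in $[\frac1{16},\frac{15}{16}]$.*

**Proof:** The indexing in [1] allows either $w_n=V_{nL,0}$ or $w_n=V_{(n+1)L,0}$, and the argument covers both. Since $b(0)=1$, the critic lies in $[1,1+\frac1{2L}]$ after its first update. Hence, for $n\ge1$,
$$1\le w_n\le\tfrac32,\qquad |w_{n+1}-w_n|\le b(n)/2.$$
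The sequence $c$ is convex and satisfies $c(n)-c(n+1)\ge b(n)c(n+1)$. Therefore
$$\begin{aligned}\delta(s_n-s_{n+1})&\ge c(n)-c(n+1)-\tfrac12b(n)c(n+1)\\&\ge\tfrac12\big(c(n)-c(n+1)\big)\ge\tfrac14\big(c(n)-c(n+2)\big).\end{aligned}$$

Put $u_n=x_n$ for odd $n$ and $u_n=1-x_n$ for even $n$. By (13), $u_{n+2}\ge\min\{1,u_n+s_n\}-s_{n+1}$. So $y_n=u_n+c(n)/(4\delta)$ satisfies
$$y_{n+2}\ge\min\{1-s_{n+1},\,y_n\}.$$

Fix a parity, and let $m$ be the first index of that parity with $c(m)\le\delta/2$. For small $\delta$, the index $m$ is large and $c(m)\ge c(m-2)/2>\delta/4$. Thus $y_m\ge\frac1{16}$, while $s_n\le\frac34$ for $n\ge m$. It follows that $y_n\ge\frac1{16}$ for all later $n$ of that parity, and so $\liminf u_n\ge\frac1{16}$. Since $x_{n+1}-x_n\to0$, the assertion follows. □

Theorem 1 of [1] therefore fails for every $\epsilon<\frac1{16}$. The formula for $K$ in [1] omits the minus sign of its ODE. Read literally, it gives $K=\{1\}$ here, and the theorem fails for that reading too.

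The faulty step is Lemma 3 of [1], according to which the critic tracks the cost of the currently perturbed policy. Here that cost changes by at least $\delta/(2L)-o(1)$ at every policy update, while the critic's increments tend to zero.

### 4.2 Two Further Obstructions

Suppose in (13) that $0\le s_n\to0$ and that $s_n-s_{n+1}\ge\frac1{n+1}$ for large even $n$. For such $n$,
$$x_{n+2}\le\max\Big\{s_{n+1},\ x_n-\frac1{n+1}\Big\},$$
and therefore $x_n\to0$. We use this twice, with any $\delta\in(0,1]$.

*An exact critic would not rescue ACA.* Replace $V_{nL,r}(i)$ in (6) by the true cost-to-go of the perturbed policy, as in recursion (25) of [1]. Take $T=2$, $g_0(a)=2-a$, $g_1(a)=4a$ and $c(n)=\frac1{n+1}$. Then $K=\{(1,0)\}$ and $w_n=2-\bar\mu_{n,0}+4\bar\mu_{n,1}$.

From an even $n$ to $n+1$, each perturbed action falls by between $\delta-o(1)$ and $2\delta+o(1)$. So $w_n-w_{n+1}\ge2\delta-o(1)$, which gives $s_n-s_{n+1}\ge(2-o(1))c(n)$. The stage-0 action tends to $0$, its worst value.

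*The step-size condition in (H) cannot simply be deleted.* Run C-ACA with $T=1$, $g_0(a)=2-a$, $b(n)=(n+1)^{-2/3}$ and $c(n)=\frac{2+(-1)^n}{n+1}$. The hypotheses of [1] hold and $K=\{1\}$. Since $w_n\in[1,2]$, for even $n$ we have
$$\delta(s_n-s_{n+1})\ge\frac3{n+1}-\frac2{n+2}\ge\frac1{n+1}.$$
Again $x_n\to0$.

## 5. Conclusions

The convergence theorem of [1] is false for ACA as printed. Its conclusion holds, in the two cases of Theorem 1, once the actor reads a current sample. The proof needs one averaging estimate, one descent estimate and an induction over the stages. With Gaussian perturbations it uses fewer hypotheses than [1].

We have not determined whether Assumption (A) alone gives enough smoothness in case (H) when $N\ge2$. The additional smoothness enters only through Morse's theorem. The other three algorithms of [1] are not treated here.
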